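# Battery Control under Rainflow Degradation and Markov Prices: An Exact Solution for a Slack Power Rating, and PSPACE-Completeness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rainflow degradation cost of a battery is convex, which makes scheduling tractable when prices are known. With random prices a controller must also track all unfinished cycles, and on a state-of-charge grid with $n$ steps this memory takes $2^n$ values. We prove that the optimal value function nevertheless splits into a sum of one-variable convex functions, one for each cycle depth on the grid, provided the battery can cross its charge range within one decision interval. The result allows any convex stress function, finite-state Markov prices with the buying price at least the selling price, and random convex costs and limits on the state of charge. The optimal policy is given by two monotone threshold curves. For $T$ periods and $|Z|$ market states, it is computed exactly on the grid in $O(T|Z|^2n^2)$ operations. Unless P = PSPACE, the assumption on power cannot be dropped: with a constant power rating, finding an exactly optimal action is PSPACE-complete, even for lossless arbitrage with prices of either sign. A case study gives a class of regulation problems in which the threshold policy respects the rating automatically after its first move.

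## I. Introduction

Battery energy storage (BES) earns its revenue by responding to prices and signals that are not known in advance. Each response also uses up part of the life of the cells. An operator therefore needs a policy that weighs uncertain revenue against an accurate degradation cost.

Two kinds of degradation model are in common use. The first charges for energy throughput. The state of charge (SoC) is then the only battery state, and stochastic dynamic programming is efficient; see, for example, [4]. The second identifies cycles by rainflow counting and charges each one according to its depth of discharge (DoD). This captures the extra damage of deep cycles, but the cost of an action now depends on the past SoC profile.

Shi, Xu, Tan and Zhang [1] showed that the rainflow cost is convex when the DoD stress function is convex. Xu et al. [3] gave a linear formulation by depth segments and used it for dispatch with perfect forecasts. Under uncertainty, the closest result is the threshold policy of [2], which stays within a constant of the offline optimum when penalty prices are constant. That paper names random prices, and real-time arbitrage in particular, as an open direction. Later work has relied on learning. Kwon and Zhu [5] add three recent turning points to the state, Srinivasa et al. [6] use a proxy reward, and Safarzadeh Ravajiri et al. [7] train a differentiable predictive controller. We know of no earlier polynomial-time method that gives an optimal policy under rainflow cost, random prices and general convex SoC costs.

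This paper makes two main contributions.

1. When the power rating is slack, we prove that the value function is *additively separable* in the rainflow memory. This gives an explicit optimal policy for every convex stress function, and an exact polynomial-time algorithm on a SoC grid (Theorem 1).
2. With a general power rating, we prove that exact optimal control is *PSPACE-complete* (Theorem 2). The problem is convex and has one scalar decision per period, so convexity alone does not make it tractable.

We build on two older ideas. The description of rainflow damage by hysteresis operators is due to Brokate, Dreßler and Krejčí [8]. Control problems with such memory lead in general to infinite-dimensional Hamilton–Jacobi equations [9]. Our recursion adapts the induced penalties of Clark and Scarf [10] for serial inventory systems, with cycle depths in the role of echelons and with movement in both directions. As for hardness, two-stage stochastic programming is #P-hard [12], [13], and the multistage PSPACE-hardness result of [12] uses probabilities that depend on decisions. Our prices are exogenous.

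Section II presents the model, and Section III states the theorems and outlines their proofs. Section IV gives the algorithm, and Section V applies it to regulation. Section VI proves Theorem 1, and Section VII concludes. The Appendix proves Theorem 2.

## II. Model

We write $x^+=\max(x,0)$, and $\operatorname{med}$ for the median of three numbers.

### A. Battery operation in markets

The market state $z_1,\dots,z_T$ is a Markov chain on a finite set $Z$. Its transition probabilities are known and may depend on time. In period $t$ the operator observes $z_t$ and chooses the stored energy $s_t\in[0,E]$, subject to the power rating
$$|s_t-s_{t-1}|\le P .$$
A policy may use everything observed so far. We call the rating *slack* if $P\ge E$. A 15-minute battery that trades hourly is an example.

A change $x$ in stored energy has trading cost
$$c_{t,z}(x)=\max(\alpha_{t,z}x,\ \beta_{t,z}x),\qquad \alpha_{t,z}\ge\beta_{t,z}.$$
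Here $\alpha$ is the buying price and $\beta$ the selling price. A market price $p\ge0$ with efficiencies $\eta_c,\eta_d$ gives $\alpha=p/\eta_c$ and $\beta=p\eta_d$. A lossless battery has $\alpha=\beta=p$, of either sign.

There is also a SoC cost $g_{t,z}:\mathbb R\to\mathbb R\cup\{+\infty\}$. It is convex and lower semicontinuous, with nonempty domain inside $[0,E]$. It can represent reserve requirements, backup value, convex calendar aging, tracking penalties and terminal value. With $f$ the rainflow cost defined below, the problem is
$$\min\ \mathbb E\Big[\sum_{t=1}^T\big(c_{t,z_t}(s_t-s_{t-1})+g_{t,z_t}(s_t)\big)+f(\mathbf s)\Big].\tag{1}$$

The profile $\mathbf s$ covers the whole life of the battery. It consists of a given past, which starts at the empty state and ends at $s_0$, followed by $s_1,\dots,s_T$.

### B. Rainflow cycle counting algorithm

We use the standard four-point rule [14], [2]. Reduce the profile to its turning points, including both ends. Whenever four consecutive turning points $a,b,c,d$ satisfy
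$$|b-c|\le\min(|a-b|,|c-d|),$$
record two half cycles of depth $|b-c|$ and delete $b$ and $c$. When no deletion is possible, record each remaining monotone run as one half cycle. If $d_1,d_2,\dots$ are the recorded depths, then
$$f(\mathbf s)=\sum_i\Phi(d_i).$$

### C. DoD stress function and cycle memory

Throughout, the stress function $\Phi$ is continuous, convex and nondecreasing on $[0,E]$, with $\Phi(0)=0$. It includes the cell replacement price. This covers the convex linear, exponential and polynomial models in [1].

For each $r\in[0,E]$, consider a *window* $[w(r),m(r)]$ of width $r$. It starts at $[0,r]$ and moves only when the SoC pushes one of its edges. That is, a new SoC $s$ updates it by
$$w(r)\leftarrow\operatorname{med}\big(s-r,\ w(r),\ s\big),\qquad m(r)=w(r)+r.\tag{2}$$
This is the play operator of hysteresis theory. The upper edge obeys $m(r)\leftarrow\operatorname{med}(s,m(r),s+r)$. Since the median is monotone, $w$ stays nonincreasing in $r$ and $m$ stays nondecreasing. So the windows are *nested*, and $w(0)=m(0)$ is the SoC.

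The next lemma is known in substance [8], [1]. We include a proof in Section VI.

**Lemma 1.** *For a profile that starts empty, the total distance travelled by the window of width $r$ equals $\sum_i(d_i-r)^+$. This distance is a convex function of the profile.*

A piecewise linear stress function can be written as
$$\Phi(d)=\sum_{k=0}^K\nu_k(d-r_k)^+,\qquad 0=r_0<\dots<r_K<E,\quad \nu_k\ge0.\tag{3}$$
By Lemma 1, window $k$ costs $\nu_k$ per unit of travel. Put $w_k=w(r_k)$ and $m_k=m(r_k)$. Then $\mathbf w=(w_0,\dots,w_K)$ is a Markov state for the battery. Let $V_t(z,\mathbf w)$ be the optimal expected cost accrued from period $t$ on, given $z_t=z$ and the windows $\mathbf w$ before the decision.

This state is large. Take $E=n$, integer SoC levels and $r_k=k$. Each window then touches either the lower or the upper edge of the next one, which gives $2^n$ configurations. Each is reached by visiting the required edges from the outside in.

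## III. Separability

We call the data *gridded* if $E=n$ is an integer, the past profile is integer, and $\Phi$ and all $g_{t,z}$ are linear between consecutive integers, with integer domain endpoints. If the SoC is restricted to integer levels, any convex $\Phi$ and $g_{t,z}$ can be replaced by their gridded interpolants without changing the problem.

**Theorem 1 (Rainflow memory separates).** *Consider problem (1) with a slack power rating.*

*(a) If $\Phi$ has the form (3), there are convex functions $H_{t,z,k}:\mathbb R\to\mathbb R$ such that, for all nested windows,*
$$V_t(z,\mathbf w)=\sum_{k=0}^K H_{t,z,k}(w_k).\tag{4}$$

*(b) For every stress function $\Phi$ and every $(t,z)$, there are a nonincreasing curve $\ell$ and a nondecreasing curve $u$ on $[0,E]$, with $\ell(0)\le u(0)$, for which the following policy is optimal. From the current windows compute*
$$A=\inf_r\max\{m(r),\ell(r)\},\qquad B=\sup_r\min\{w(r),u(r)\}.\tag{5}$$
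*Charge to $A$ if $s_{t-1}<\ell(0)$, discharge to $B$ if $s_{t-1}>u(0)$, and otherwise stay idle. The curves do not depend on the past profile.*

*(c) For gridded data, Algorithm 1 computes an optimal policy, which uses only integer levels, in $O(T|Z|^2n^2)$ arithmetic operations. Each decision then takes $O(n)$ operations.*

The level $\ell(r)$ is the highest one worth charging to while pushing all windows of width up to $r$. It falls with $r$, while the upper edge $m(r)$ rises. Charging stops where the two curves cross.

If $g$ only enforces $0\le s\le E$, some decomposition is to be expected, because the depth segments of [3] then trade independently. A nonlinear SoC cost or a tighter SoC limit couples those segments through their sum. Theorem 1 shows that this coupling disappears in the window coordinates.

The proof has three steps.

### A. Window decomposition

Fix $(t,z)$ and drop these indices. Moving window $k$ by $x$ costs $c_k(x)=\max(\alpha_kx,\beta_kx)$, where
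$$\alpha_0=\alpha+\nu_0,\quad \beta_0=\beta-\nu_0,\qquad \alpha_k=\nu_k,\quad\beta_k=-\nu_k\quad(k\ge1).$$
Thus the trading cost is assigned to window 0, which is the SoC itself.

### B. Induced penalties

Let $\bar H_k=\mathbb E[H_{t+1,z_{t+1},k}\mid z_t=z]$, with $\bar H_k=0$ for $t=T$. Starting from $\varphi_0=g$, define for $k=0,\dots,K$
$$
\begin{aligned}
G_k&=\varphi_k+\bar H_k,\\
H_k(x)&=\min_y\ \{c_k(y-x)+G_k(y)\},\\
e_k&=G_k-H_k,\\
\varphi_{k+1}(y)&=\min\{e_k(x):\ y\le x\le y+r_{k+1}-r_k\}\qquad(k<K).
\end{aligned}\tag{6}
$$
Window $k$ is optimized as though no wider window existed. Its loss from being left at $x$ is $e_k(x)$, and the next window is charged the smallest loss that its own position allows.

Let $L_k$ be the smallest minimizer of $G_k(y)+\alpha_ky$, and $U_k$ the largest minimizer of $G_k(y)+\beta_ky$. The thresholds are
$$\ell_k=L_k+r_k,\qquad u_k=U_k.\tag{7}$$

### C. Induction relation

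The recursion gives $\sum_kH_k(w_k)$ as a lower bound on the value. The bound could be strict if moving a wide window forced a narrower one in a direction it does not prefer. We rule this out by proving
$$\ell_K\le\dots\le\ell_0\le u_0\le\dots\le u_K.\tag{8}$$
The reason is that the wear prices $\nu_k$ do not change over time. A wide window therefore gains nothing by moving before a narrower one needs it to.

### D. The role of the power rating

**Theorem 2 (A power rating makes exact control PSPACE-complete).** *Consider (1) with gridded rational data, $P=1$, lossless trading at prices of either sign, and no SoC cost other than the limits $[0,E]$. Let $E$ and $T$ be given in unary. It is PSPACE-complete to decide whether charging at full power is an optimal first action.*

Each of the three difficulties is needed for this result. With a slack rating, Theorem 1 applies. With a linear stress function, ordinary dynamic programming on the SoC applies. With known prices, the problem is a linear program, by the proof of Lemma 1. The reduction uses exponentially small price differences, so it does not rule out good approximations.

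## IV. Threshold Algorithm

For gridded data take $r_k=k$ for $0\le k<n$, with $\nu_0=\Phi(1)$ and $\nu_k=\Phi(k+1)-2\Phi(k)+\Phi(k-1)$ for $k\ge1$. We represent a convex function by its slopes on the cells $(j,j+1)$. The slope is $-\infty$ to the left of the domain and $+\infty$ to the right.

**Algorithm 1.** Set $D_{T+1,z,k}=0$. For $t=T,\dots,1$ and each $z\in Z$, let $p_0(j)$ be the slopes of $g_{t,z}$. Then, for $k=0,\dots,n-1$ and $0\le j<n-k$, compute
$$
\begin{aligned}
q(j)&=p_k(j)+\mathbb E[D_{t+1,z_{t+1},k}(j)\mid z_t=z],\\
D_{t,z,k}(j)&=\operatorname{med}(-\alpha_k,\ q(j),\ -\beta_k),\\
o(j)&=q(j)-D_{t,z,k}(j),\\
p_{k+1}(j)&=\operatorname{med}\big(o(j),\ 0,\ o(j+1)\big)\qquad (j<n-k-1).
\end{aligned}\tag{9}
$$
Store $\ell_k=k+\#\{j:o(j)<0\}$ and $u_k=\#\{j:o(j)\le0\}$. In operation, evaluate (5) over $r=0,\dots,n-1$, act, and update the windows by (2).

Here $p_k$, $q$, $D$ and $o$ are the slopes of $\varphi_k$, $G_k$, $H_k$ and $e_k$. For each time and market state, the algorithm stores $n(n+1)/2$ slopes in place of $2^n$ values. At a SoC resolution of 1%, that is 5,050 numbers in place of about $10^{30}$.

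## V. Case Study

Some services keep the optimal policy within the rating even when $P$ is much smaller than $E$. We show this for regulation that is settled on *accumulated* energy mismatch. This rule differs from the penalty on power mismatch used in [1].

### A. Regulation model

The data are gridded. The state $z_t$ is the accumulated instruction, and it lies in a finite interval of integers. We assume the following.

- The chain is time-homogeneous and $|z_{t+1}-z_t|\le P$.
- Transitions from $z$ and from $z+1$ can be coupled so that the second outcome exceeds the first by 0 or 1. A random walk truncated at both ends has this property.
- On $[0,n]$ we have $g_z(s)=g^{\rm track}(s-z)+g^{\rm hold}(s)$, where both terms are finite and convex.
- The prices $\alpha\ge\beta$ are constant.
- The horizon is infinite, and all costs, including wear as it accrues, are discounted by a factor $\delta\in(0,1)$.

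### B. Optimal response

**Proposition 1.** *Under these assumptions, the problem without a rating has an optimal stationary policy of the form (5) such that, for $t\ge2$,*
$$-(z_{t-1}-z_t)^+\le s_t-s_{t-1}\le(z_t-z_{t-1})^+.$$
*If its first move is within the rating, this policy is also optimal for the battery with rating $P$.*

So the optimal battery never moves against the instruction and never moves further than instructed. The proof is in Section VI-E.

## VI. Proof

### A. Proof of Lemma 1

A window moves monotonically along a monotone run, so only turning points matter. Suppose the four-point rule deletes $b,c$ from $a,b,c,d$. By symmetry, let $a\le c<b\le d$.

Let $w\le a$ be the lower edge after $a$. After $b$ it is $w'=\max(w,b-r)$, after $c$ it is $w''=\min(w',c)$, and after $d$ it is $\max(w'',d-r)$. Since $w\le c$, we have $w'-w''=(b-c-r)^+$. Since
$$w\le w''\le w'\le\max(w,d-r),$$
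the position after $d$ is $\max(w,d-r)$, just as it is without $b$ and $c$. The deletion therefore reduces the travel by exactly $2(b-c-r)^+$.

Now let $d_1,d_2,\dots$ be the run lengths of a profile that allows no deletion. It starts at 0 and stays nonnegative, so $d_2\le d_1$. As no deletion is possible, $d_i\le d_{i-1}$ implies $d_{i+1}<d_i$. Each run thus lies within the range of the one before.

The first run starts at the trailing edge of the window. A run that starts there moves the window by $(d_i-r)^+$. If $d_i\ge r$, the next run also starts at the trailing edge. If $d_i<r$, the window contains all later runs and never moves again. This proves the formula.

For convexity, let $w_t$ be the successive lower edges. Let $v_t$ be any sequence with the same start and with $s_t-r\le v_t\le s_t$. Since $w_t$ is the projection of $w_{t-1}$ onto $[s_t-r,s_t]$,
$$|w_t-w_{t-1}|+|v_t-w_t|=|v_t-w_{t-1}|\le|v_t-v_{t-1}|+|v_{t-1}-w_{t-1}|.$$
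Summing over $t$ shows that the travel is the minimum of $\sum_t|v_t-v_{t-1}|$ over all such $v$. This program is jointly convex in $(\mathbf s,v)$, so its value is convex in $\mathbf s$. ∎

### B. A single window

The next lemma is a two-sided form of the splitting argument of Karush [11] and Clark and Scarf [10]. Call a function *admissible* if it is convex and lower semicontinuous, with nonempty bounded domain.

**Lemma 2.** *Let $G$ be admissible and $c(x)=\max(\alpha x,\beta x)$ with $\alpha\ge\beta$. Define $H$, $e$, $L$ and $U$ as in Section III-B. Then $L\le U$, and:*

1. *$H$ is finite and convex, with slopes in $[-\alpha,-\beta]$.*
2. *$c(y-x)+H(y)-H(x)\ge0$, with equality if $x=y$, if $x\le y\le L$, or if $x\ge y\ge U$.*
3. *$e$ is admissible and nonnegative, with zero set $[L,U]$. In particular, it is nonincreasing on $(-\infty,U]$ and nondecreasing on $[L,\infty)$.*

*Proof.* Put $G^\alpha(y)=G(y)+\alpha y$ and $G^\beta(y)=G(y)+\beta y$. The first is nonincreasing up to $L$ and nondecreasing afterwards. The second has the same shape about $U$. As $\alpha\ge\beta$, the function $G^\beta$ is also nonincreasing up to $L$, so $L\le U$.

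It follows that the minimum defining $H(x)$ is attained at the projection of $x$ onto $[L,U]$:
$$H(x)=\begin{cases}G(L)+\alpha(L-x),&x\le L,\\ G(x),&L\le x\le U,\\ G(U)+\beta(U-x),&x\ge U.\end{cases}$$
The function $H$ is convex, being a partial minimum of a jointly convex function. The formula then gives statements 1 and 2. It also gives
$$e(x)=\big[G^\alpha(\min(x,L))-G^\alpha(L)\big]+\big[G^\beta(\max(x,U))-G^\beta(U)\big].$$
Both brackets are convex, lower semicontinuous and nonnegative. They vanish together exactly on $[L,U]$. ∎

### C. Proof of Theorem 1 for piecewise linear stress

We use backward induction on $t$. The hypothesis is that (4) holds at time $t+1$ with finite convex summands, and that for $k\ge1$ the $k$th summand has slopes in $[-\nu_k,\nu_k]$. This is true at time $T+1$, where all summands are zero. The averages $\bar H_k$ inherit these properties.

**Step 1: the thresholds are ordered.** Write $\Delta_k=r_{k+1}-r_k$. If $\varphi_k$ is admissible, so is $G_k$, and Lemma 2 gives
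$$\varphi_{k+1}(y)=\begin{cases}e_k(y+\Delta_k),&y\le L_k-\Delta_k,\\0,&L_k-\Delta_k\le y\le U_k,\\e_k(y),&y\ge U_k.\end{cases}\tag{10}$$
So $\varphi_{k+1}$ is admissible. Lemma 2 therefore applies to every $k$, and each $H_k$ has the convexity and slope bounds that the induction needs.

On $[L_k-\Delta_k,\infty)$, both $\varphi_{k+1}(y)$ and $\bar H_{k+1}(y)+\nu_{k+1}y$ are nondecreasing. The smallest minimizer of their sum therefore satisfies $L_{k+1}\le L_k-\Delta_k$, that is, $\ell_{k+1}\le\ell_k$. On $(-\infty,U_k]$, both $\varphi_{k+1}(y)$ and $\bar H_{k+1}(y)-\nu_{k+1}y$ are nonincreasing, so $U_{k+1}\ge U_k$. Together with $L_0\le U_0$, this proves (8).

**Step 2: a lower bound.** Consider a new SoC $s$ with $g(s)<\infty$, and let $y_0=s,y_1,\dots,y_K$ be the new lower edges. By Lemma 1 and the hypothesis, the cost of choosing $s$ and continuing optimally is
$$Q(s)=g(s)+\sum_{k=0}^K\big[c_k(y_k-w_k)+\bar H_k(y_k)\big].$$
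The new windows are nested, so $y_{k+1}\le y_k\le y_{k+1}+\Delta_k$. Hence
$$0\le\varphi_{k+1}(y_{k+1})\le e_k(y_k).\tag{11}$$
Since $e_k$ and $\varphi_k$ have the same domain, induction on $k$ shows that all these numbers are finite. Substituting $\bar H_k=H_k+e_k-\varphi_k$ gives
$$
\begin{aligned}
Q(s)-\sum_{k=0}^KH_k(w_k)={}&\sum_{k=0}^K\big[c_k(y_k-w_k)+H_k(y_k)-H_k(w_k)\big]\\
&+\sum_{k=0}^{K-1}\big[e_k(y_k)-\varphi_{k+1}(y_{k+1})\big]+e_K(y_K).
\end{aligned}\tag{12}
$$
Every term on the right is nonnegative, by Lemma 2 and (11).

**Step 3: the bound is attained.** Suppose first that $w_0\le u_0$. Choose
$$s=A=\min_k\max(m_k,\ell_k).$$
Then $w_0\le A\le\max(w_0,\ell_0)\le u_0$. In particular, $A=w_0$ if $w_0\ge\ell_0$, so this case includes staying idle. The new upper edges are $y_k+r_k=\max(m_k,A)$. By (8),
$$y_k\le A\le u_0\le U_k\qquad\text{for all }k.\tag{13}$$

If window $k$ moves, then $m_k<A\le\max(m_k,\ell_k)$, so $A\le\ell_k$. This says that $w_k<y_k\le L_k$. By Lemma 2, the first sum in (12) vanishes.

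For the other terms, let $i$ attain the minimum that defines $A$. There are two cases.

- *Case 1: $k\ge i$.* Here $y_k+r_k\ge A\ge\ell_i\ge\ell_k$. With (13), this gives $y_k\in[L_k,U_k]$, so $e_k(y_k)=0$. In particular $e_K(y_K)=0$. For $k<K$, (11) gives $\varphi_{k+1}(y_{k+1})=0$ as well.
- *Case 2: $k<i$.* Here $m_k\le m_{k+1}\le m_i\le A$, so windows $k$ and $k+1$ both end with upper edge $A$. Thus $y_k=y_{k+1}+\Delta_k$. By (13), $e_k$ is nonincreasing up to $y_k$, so $\varphi_{k+1}(y_{k+1})=e_k(y_k)$.

Starting from $e_K(y_K)=0$, these equalities show by downward induction that every $\varphi_k(y_k)$ is finite. So $g(A)<\infty$, identity (12) applies, and $Q(A)=\sum_kH_k(w_k)$.

The case $w_0>u_0$ is the mirror image of the case $w_0<\ell_0$. Reflecting the SoC axis exchanges upper and lower edges and exchanges $\ell$ and $u$. It gives the optimal action $B=\max_k\min(w_k,u_k)$. This completes the induction and proves (a).

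Extend the thresholds to step functions on $[0,E]$, using at each $r$ the largest $k$ with $r_k\le r$. Since $m$ is nondecreasing and $w$ is nonincreasing, (5) reduces to the finite formulas above. This proves (b) for stress functions of the form (3). ∎

### D. General stress functions and the algorithm

*Proof of (b).* Let $\Phi_n$ interpolate $\Phi$ at the multiples of $E/n$, and let $\ell^n,u^n$ be its threshold curves. The domain of $\varphi_k$ lies in $[-r_k,E]$, so by (8) the curves take values in $[0,E]$. By Helly's selection theorem, along a subsequence they converge pointwise to monotone curves $\ell,u$ for each of the finitely many pairs $(t,z)$.

We have $A=s_{t-1}$ when $s_{t-1}\ge\ell(0)$, and $B=s_{t-1}$ when $s_{t-1}\le u(0)$. So the policy can always be written as $s_t=A+B-s_{t-1}$.

We claim that $A^n\to A$ whenever the upper edges $m^n$ converge uniformly to $m$. Pointwise convergence gives $\limsup A^n\le A$. For the other direction, pass to a subsequence that realizes $\liminf A^n$ and has near-minimizers $r^n\to\bar r$. If $r>\bar r$ or $r=E$, then $\ell^n(r^n)\ge\ell^n(r)$ for large $n$. Nestedness makes $m$ 1-Lipschitz, so
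$$\liminf A^n\ge\max\{m(\bar r),\ell(r)\}\ge A-(r-\bar r).$$
Letting $r\downarrow\bar r$, or taking $r=E$ if $\bar r=E$, proves the claim. The same argument applies to $B$.

Update (2) is Lipschitz in the uniform norm. By induction on $t$, the profiles produced by the $\Phi_n$-optimal policies therefore converge, in every scenario, to those produced by the limit policy.

The number of half cycles is bounded by the fixed length of the profile. Hence the rainflow costs for $\Phi_n$, which are continuous by Lemma 1, converge uniformly to the cost for $\Phi$. There are finitely many scenarios, and each $g_{t,z}$ is lower semicontinuous. So the cost of the limit policy is at most the lower limit of the optimal values for $\Phi_n$. By uniform convergence, this lower limit is at most the cost under $\Phi$ of any fixed policy. ∎

*Proof of (c).* By Lemma 2 and (10), all functions in (6) are linear between integers, and all thresholds are integers. The policy thus stays on the grid. Lemma 2 shows that the slopes of $H_k$ are those of $G_k$ clipped to $[-\alpha_k,-\beta_k]$, and (10) gives the last line of (9).

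The slope of $e_k$ on $(j,j+1)$ is negative exactly when $j<L_k$, and nonpositive exactly when $j<U_k$. So the algorithm finds $L_k$ and $U_k$ truncated to $[0,n-k]$. Since $L_k\le n-k$, $U_k\ge0$ and $w_k\in[0,n-k]$, the truncation changes neither $\max(m_k,\ell_k)$ nor $\min(w_k,u_k)$.

There are $O(T|Z|n^2)$ slopes, and each needs $O(|Z|)$ operations. The only multiplications are by transition probabilities, so rational inputs lead to numbers of polynomial bit length. ∎

### E. Proof of Proposition 1

Replace $\bar H_k$ in (6) by $\delta\bar H_k$. This preserves convexity and the slope bounds, so Section VI-C still applies. Given $\varphi_k$, the resulting update of the family $(H_{z,k})_z$ is a $\delta$-contraction in the uniform norm on $[-k,n]$. Take its fixed point for $k=0,1,\dots$ in turn. Then $\sum_kH_{z,k}(w_k)$ is a bounded solution of the discounted Bellman equation, and policy (5) attains the minimum. That policy is therefore optimal.

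Call a family of convex functions $F_z$ *regular* if its cell slopes satisfy
$$F'_{z+1}(j)\le F'_z(j)\le F'_{z+1}(j+1)\qquad\text{for all }z,j.$$
The family $g_z$ is regular. Conditional expectation preserves regularity, by the coupling and by convexity. So do sums, multiplication by $\delta$, and limits. The last three operations in (9) preserve it too, because each is nondecreasing in its input slopes and does not depend on $z$ or $j$.

Iterating each contraction from zero, we conclude that every family $(e_{z,k})_z$ is regular. Hence $\ell_k(z)$ and $u_k(z)$ are nondecreasing and 1-Lipschitz in $z$.

After the action at time $t-1$, some window $i$ has upper edge $s_{t-1}\ge\ell_i(z_{t-1})$. In the first case of Step 3 this is the index $i$ used there, and in the mirror case it is $i=0$. At time $t$ we therefore have
$$A\le\max\{s_{t-1},\ell_i(z_t)\}\le s_{t-1}+(z_t-z_{t-1})^+.$$
The bound on $B$ is symmetric. Finally, a policy that is optimal without the rating and satisfies it is optimal with the rating. ∎

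## VII. Conclusion

The memory in the rainflow cost is not by itself an obstacle to optimal control under uncertainty. With a slack power rating it separates by cycle depth, and an exactly optimal grid policy can be computed in polynomial time. With a general rating, exact control is PSPACE-complete. Proposition 1 gives one class of power-limited services that remains tractable, and finding wider classes is a natural next step.

## Appendix: Proof of Theorem 2

### A. Membership in PSPACE

Given a policy, draw one uniform $\xi\in[0,1)$ and replace each $s_t$ by $\lfloor s_t+\xi\rfloor$. This preserves the SoC limits, the rating, and an integer first action. The rounding is monotone and commutes with integer shifts, so it also rounds the edges of every window of integer width.

For $x\ge y$, the difference $\lfloor x+\xi\rfloor-\lfloor y+\xi\rfloor$ is nonnegative and has mean $x-y$. The expected trading cost and the expected window travel are therefore unchanged. So integer policies suffice. Their Bellman recursion can be evaluated depth first, with depth $T$ and with states and numbers of polynomial size.

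### B. The instance

We reduce from the PSPACE-complete problem [15] of evaluating
$$\Psi=Q_1x_1\cdots Q_Nx_N\ (C_1\wedge\dots\wedge C_M),$$
where each clause has three literals. The prices will make the battery store random truth values in its windows. The marginal value of one unit of energy will then evaluate $\Psi$.

Put $K=2N$, $\rho_k=16(K+k)$ and $\rho=\rho_{K+1}$. Take $E=2\rho$, and measure the SoC from the middle, so that its range is $[-\rho,\rho]$. Let
$$\Phi(d)=\sum_{k=1}^K(d-2\rho_k)^+ .$$
Window $k$ has width $2\rho_k$. Since $2\rho_1-\rho=16$, each of the windows $1,\dots,K$ always contains $[-16,16]$. The past profile rises from empty to $s_0=0$. Assign the literals $x_1,\neg x_1,x_2,\neg x_2,\dots$ to windows $K,K-1,\dots,1$, in that order.

The Markov chain follows a script. The script prescribes a *nominal level* $a_t$, with $a_0=-1$ and $a_t-a_{t-1}=\pm1$. It uses two routines.

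- A *gate* is the two steps $0\to1\to0$. It is labelled OR or AND.
- *Write $k$*, for a bit $b_k$, rises from 0 to $\rho_k+6$, falls to $-\rho_k+2-4b_k$, and returns to 0.

The script is as follows. All draws are uniform and independent, and each is revealed in the first step after it is made.

1. Take the opening step $-1\to0$.
2. For each variable in turn, run an OR gate if its quantifier is $\exists$ and an AND gate if it is $\forall$. Then draw its truth value, and write the values of its two literals to their windows.
3. Run an AND gate and draw a clause. Run an OR gate and draw one of the three literals of that clause. Let $i$ be the window of this literal.
4. Draw one of three endings: *read*, which rises to $\rho_i$; *top*, which rises to $\rho-1$; or *bottom*, which falls to $-\rho$.

Let $\tau$ be the last step of the script. After $\tau$ the chain is absorbed and the price is zero. Let $T$ be the largest possible value of $\tau$.

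A state records the position in the script and the draws currently in use. It forgets a variable once both of its literals have been written. The chain thus has polynomially many states.

### C. Wear near the nominal profile

Put $h_t=s_t-a_t$, so that $h_0=1$. The rating says that
$$h_t-h_{t-1}\in[-2,0]\ \text{ on up steps},\qquad h_t-h_{t-1}\in[0,2]\ \text{ on down steps}.\tag{14}$$

Fix a scenario, and suppose for now that all $h_t\in[0,1]$. The profile then respects the SoC limits and is weakly monotone along each nominal run. Gates move none of the windows $1,\dots,K$.

We show by downward induction on $k$ that write $k$ moves exactly the windows $1,\dots,k$.

- Before write $k$, windows $1,\dots,\min(k+1,K)$ share a lower edge in $[-\rho_{k+1}-2,-\rho_{k+1}+3]$. So windows $1,\dots,k$ have upper edges at most $\rho_k-13$, and all wider windows contain $[-\rho_k-13,\rho_k+14]$.
- The peak lies in $[\rho_k+6,\rho_k+7]$. It pushes exactly windows $1,\dots,k$ up, and leaves their lower edges at $-\rho_k+6$ or above.
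- The trough lies in $[-\rho_k-2,-\rho_k+3]$. It pushes the same windows down and becomes their common lower edge.

Window $k$ then rests until the ending. Its upper edge lies in $[\rho_k-2,\rho_k-1]$ if $b_k=1$, and in $[\rho_k+2,\rho_k+3]$ if $b_k=0$.

Let $\sigma_k\in\{1,0,-1\}$ be the direction in which the ending moves window $k$. The top ending has all $\sigma_k=1$, and the bottom ending has all $\sigma_k=-1$. The read ending stops in $[\rho_i,\rho_i+1]$, so it has $\sigma_k=1$ for $k<i$, $\sigma_i=b_i$, and $\sigma_k=0$ for $k>i$.

Adding up the travel, the wear through time $\tau$ equals a scenario-dependent constant plus $\sum_t\gamma_th_t$, where
$$\gamma_t=\begin{cases}2k&\text{at the peak of write }k,\\-(2k-1)-\sigma_k&\text{at the trough of write }k,\\ \sum_k\sigma_k&\text{at }t=\tau,\\0&\text{otherwise.}\end{cases}$$
At the trough, $-k$ comes from the descent, $-(k-1)$ from the ascent of the next write, and $-\sigma_k$ from the ending.

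By Lemma 1 the wear is convex. A convex function that is affine on a set with nonempty interior is everywhere at least that affine function. So the expression above is a lower bound on the wear of *every* feasible profile. Moves after $\tau$ can only add wear.

### D. Prices

Let $\pi_k$ be the probability that the script ends by reading window $k$. This event is independent of the truth values. The top and bottom endings are equally likely, so at the trough of write $k$ the conditional mean of $\sigma_k$ is $\sum_{j>k}\pi_j+\pi_kb_k$. The state at that time records $b_k$. At time $\tau$, the coefficient $\gamma_\tau$ is $i-1+b_i$, $K$ or $-K$. Hence
$$\mathbb E[\gamma_t\mid z_1,\dots,z_t]=\kappa(z_t)+b_i\,\mathbf 1\{t=\tau,\ \text{read ending}\}$$
for an explicit function $\kappa$ of the state, which is zero after absorption.

Let $\Lambda(z)=\mathbb E[\sum_{t'\ge t}\kappa(z_{t'})\mid z_t=z]$. This is computable in polynomial time by backward recursion along the script. Set the price to
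$$p(z)=-\theta(z)-\Lambda(z),$$
where $\theta$ is chosen below and is zero after absorption. Since $h$ is adapted,
$$\mathbb E\sum_{t\le\tau}\kappa(z_t)h_t=h_0\Lambda(z_1)+\mathbb E\sum_{t\le\tau}\Lambda(z_t)(h_t-h_{t-1}).$$
So the term $-\Lambda$ in the price cancels $\kappa$. For a constant $C$, every feasible policy therefore has expected cost at least
$$C+\mathbb E\Big[\psi(h_\tau)-\sum_{t\le\tau}\theta(z_t)(h_t-h_{t-1})\Big],\tag{15}$$
where
$$\psi(h)=b_ih\ \ \text{(read)},\qquad \psi(h)=(h-1)^+\ \ \text{(top)},\qquad \psi(h)=(-h)^+\ \ \text{(bottom)}.$$
The last two functions vanish on feasible profiles because of the SoC limits. Equality holds in (15) if all $h_t\in[0,1]$ and the battery is idle after $\tau$.

### E. Evaluating the formula

We now minimize (15) over adapted real $h$, subject only to (14). For each market history, the cost-to-go is a convex piecewise linear function $J(h)$. Going back through one step means minimizing $J(y)-\theta(y-h)$ over the $y$ allowed by (14). Away from breakpoints, this replaces the slope $J'(h)$ by
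$$\operatorname{med}\big(J'(h-2),\theta,J'(h)\big)\ \text{ on an up step},\qquad \operatorname{med}\big(J'(h),\theta,J'(h+2)\big)\ \text{ on a down step}.\tag{16}$$

By default, set $\theta=1$ on up steps and $\theta=-1$ on down steps. All values of $\theta$ will lie in $[-1,1]$, so all slopes do too. A default step therefore leaves $J$ unchanged, and keeping $h$ fixed is optimal there.

For $0\le\lambda<\mu\le1$, say that $J$ *encodes* a bit $b$ on $[\lambda,\mu]$ if
$$J'\le\lambda\ \text{ for }h<0,\qquad J'=\lambda+b(\mu-\lambda)\ \text{ for }0<h<1,\qquad J'\ge\mu\ \text{ for }h>1 .$$
Just before the ending is drawn,
$$J(h)=\tfrac13\big[b_ih+(h-1)^++(-h)^+\big].$$
This encodes the value of the chosen literal on $[0,\frac13]$.

Now consider a gate followed by a draw among $q$ alternatives, each of which encodes a bit on the same interval $[\lambda,\mu]$. Put $\varepsilon=(\mu-\lambda)/q$. The average of these functions satisfies the two outer inequalities. Its slope on $(0,1)$ is $\lambda+j\varepsilon$, where $j$ is the number of true bits.

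- *OR gate.* Give its up step $\theta=\lambda+\varepsilon$. By (16), the new slope is at most $\lambda$ for $h<0$, equals $\min(\theta,\lambda+j\varepsilon)$ on $(0,1)$, and is at least $\theta$ for $h>1$. This encodes the disjunction on $[\lambda,\lambda+\varepsilon]$.
- *AND gate.* Give its down step $\theta=\mu-\varepsilon$. The new slope is at most $\theta$ for $h<0$, equals $\max(\theta,\lambda+j\varepsilon)$ on $(0,1)$, and is at least $\mu$ for $h>1$. This encodes the conjunction on $[\mu-\varepsilon,\mu]$.

The intervals depend only on the depth of the gate in the script, and their endpoints have polynomial bit length. So $\theta$ is a function of the state, computable in polynomial time. By backward induction, the cost-to-go after the opening step encodes the truth value of $\Psi$ on some interval $[\lambda,\mu]$.

Give the opening step $\theta=(\lambda+\mu)/2$. The first decision minimizes $J(h_1)-\theta h_1$ over $h_1\in[-1,1]$. Its unique minimizer is $h_1=1$ if $\Psi$ is false and $h_1=0$ if $\Psi$ is true.

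It remains to return to the battery problem. At each non-default gate step, $J(y)-\theta y$ is nonincreasing for $y<0$ and nondecreasing for $y>1$. So from any $h\in[0,1]$, some optimal next value lies in $[0,1]$. The relaxed problem thus has an optimal policy with all $h_t\in[0,1]$. That policy is feasible for the battery and attains equality in (15).

The two problems therefore have the same optimal value, and every optimal battery policy also minimizes (15). Since $s_1-s_0=h_1$, charging at full power is an optimal first action exactly when $\Psi$ is false. As PSPACE is closed under complement, Theorem 2 follows. ∎
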